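\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\te}{\theta}
\newcommand{\vt}{\vartheta}
\newcommand{\mus}{\mu^{\star}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vs}{V_{\mathrm{solo}}}
\newcommand{\Vj}{V_{\mathrm{joint}}}
\newcommand{\Vk}{V_{\mathrm{known}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Multi-Armed Bandits with Dependent Arms and Unknown Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with dependent arms, in the model of Singh, Liu, Sun and Shroff, when the learner is told the number $K$ of clusters but not which of the $M$ arms belong together. We determine the optimal coefficient of $\log T$ in the regret on every instance, up to a factor that depends on neither $K$ nor $M$. It is given by an explicit covering problem, and a UCB-type policy attains it without searching over partitions. For the worst partition the coefficient is of order $M$ already with two clusters. For a uniformly random partition the number of arms drops out, whatever the mean reward functions are. If the cluster parameters are well separated in $[0,1]^d$, then hiding the partition multiplies the usual gap-dependent regret rate by an expected factor $O(K^{e(d)})$, where $e(d)=\max\{2/d,\,2d/(3d+2)\}$. This order is attained in every dimension.
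\end{abstract}

\section{Introduction}
In the multi-armed bandit problem a learner repeatedly pulls one of $M$ arms with unknown reward distributions. Its regret is the reward that it loses by not always pulling the best arm. If the arms are unrelated, each inferior arm has to be ruled out separately, and the regret after $T$ rounds is of order $M\log T$ \citep{lai}.

\citet{singh} consider arms that are partitioned into $K$ clusters. The reward distribution of each arm is a known function of an unknown parameter, which the arm shares with the rest of its cluster. Since one arm can then be used to rule out a whole cluster, the regret falls to order $K\log T$.

Their learner is handed the partition, which may be the hardest part of the model to obtain. One may know how the delay of each route in a network responds to congestion, and that each route crosses one of $K$ bottlenecks, without knowing which routes share a bottleneck. We therefore ask: \emph{how much of the improvement from $M$ to $K$ survives when the partition is hidden?}

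The partition can be estimated, with error probability tending to zero, from $o(\log T)$ pulls. However, the learner cannot simply trust this estimate. Different arms respond differently to the same parameter, so an arm that is poor in the cluster where it seems to lie could be the best arm if it lay in another. Mistakes of this kind must be excluded with error probability about $1/T$. We determine what it costs to exclude them.

\subsection{Existing Works}
\emph{Known Clusters}: Besides \citet{singh}, bandits with a given partition of the arms are studied by \citet{pandey}, \citet{wang}, \citet{carlsson} and \citet{gore}. The dependence within a cluster differs among these works, and all of their algorithms take the partition as an input.

\emph{Latent Classes}: In \citet{bui}, \citet{maillard}, \citet{gentile} and \citet{pal} the hidden classes consist of users rather than arms. The closest model with hidden classes of arms is that of \citet{kalvit1,kalvit2}, where an infinite population of arms has a known finite number of types. We borrow from them the observation that $K$ arms which are shown to be different must represent all $K$ types. Arms of one type have equal means in their model. Hence no arm can exceed the best mean by changing its type, and the difficulty described above does not arise.

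\emph{Clustering with Bandit Feedback}: \citet{yang} and \citet{chandran} seek to recover the entire partition with a prescribed confidence. To minimize regret it can be enough to verify the membership of a few arms, and our results identify these arms.

\emph{Structured Bandits}: Our problem is a structured bandit. The optimal regret coefficient of such a problem is described implicitly by the linear program of \citet{graves}, and general algorithms attain its value under regularity conditions \citep{combes,dong}. Here that program has a continuum of constraints for each partition, and the general theory does not say how its value depends on $K$ and $M$. Our lower bound is obtained by rounding this program. To our knowledge, neither its evaluation nor its behavior under random partitions was known.

\subsection{Our Contributions}
\begin{itemize}
\item We define an explicit quantity $V$, and prove that every uniformly good policy has regret $\Omega(V\log T)$ (Theorem~\ref{th:lower}). There are Bernoulli instances with $K=2$ on which $V$ is of order $M$, although the coefficient with a known partition is bounded.
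\item We give a policy whose regret is $O(V\log T)+o(\log T)$ on every instance (Theorem~\ref{th:upper}). It combines optimism with the randomized vertex cover rule of \citet{pitt}.
\item For a uniformly random partition, we bound the expected additional cost of hiding it by a quantity that does not depend on $M$ (Theorem~\ref{th:add}).
\item For well separated parameters in $[0,1]^d$, we show that the worst-case expected ratio of $V$ to the gap-dependent rate for known clusters is $\Theta(K^{e(d)})$, with no logarithmic factors (Theorem~\ref{th:price}). The exponents for $d=1,2,3,4,5$ are $2,\,1,\,2/3,\,4/7,\,10/17$. They are smallest at $d=4$, and then increase to $2/3$.
\end{itemize}

\section{Problem Studied}
There are $M$ arms, a known compact set $\Theta\subset\mathbb{R}^d$, and a known integer $K$ with $2\le K\le M$. Arm $i$ has an unknown parameter $\te_i\in\Theta$. Its rewards are i.i.d.\ with density $f_i(\cdot,\te_i)$ and mean $\mu_i(\te_i)$, independently of the other arms. The functions $f_i$ are known. The only other information given to the learner is that the instance lies in
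\[
\cM_K:=\bigl\{\te\in\Theta^M:\ \te_1,\ldots,\te_M\text{ take at most $K$ distinct values}\bigr\}.
\]
Let $\mus:=\max_i\mu_i(\te_i)$ and $\Delta_i:=\mus-\mu_i(\te_i)$. We allow several optimal arms. If $N_i(T)$ is the number of pulls of arm $i$ in $T$ rounds, the regret is $R(T):=\sum_i\Delta_iN_i(T)$.

\begin{definition}[Uniformly Good Policy]
A policy is uniformly good if $\E R(T)=o(T^{\xi})$ for every $\xi>0$ and every instance in $\cM_K$.
\end{definition}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm. The distance to an empty set is $\infty$, and a maximum over an empty set is $0$.

Let $\vt_1,\vt_2,\ldots$ be the distinct values among the $\te_i$, and let $\cC_a:=\{i:\te_i=\vt_a\}$ be cluster $a$. For an arm $i$, let
\[
U_i:=\{x\in\Theta:\mu_i(x)>\mus\},\qquad m_i:=\dist(\te_i,U_i).
\]
For a cluster $a$, define its gap, margin and separation by
\[
G_a:=\min_{i\in\cC_a}\Delta_i,\qquad \bar m_a:=\min_{i\in\cC_a}m_i,\qquad s_a:=\min_{b\ne a}\|\vt_a-\vt_b\|.
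\]
Fix a cluster $a^\star$ with $G_{a^\star}=0$, and put
\[
\Vs:=\sum_{i:\Delta_i>0}\frac{\Delta_i}{m_i^2},\qquad
\Vk:=\sum_{a:G_a>0}\frac{G_a}{\bar m_a^2},\qquad
S:=\sum_a\frac{G_a}{s_a^2},\qquad
H:=\sum_{a\ne a^\star}\frac1{G_a}.
\]
Up to constants, $\Vs$ is the cost of ruling out the arms one at a time, $\Vk$ is the cost when the partition is given, and $S$ is the cost of verifying that the clusters are distinct. The quantity $H$ is the usual gap-dependent rate of a bandit with one arm per cluster. It is infinite if two clusters contain optimal arms.

\begin{definition}[Covering Cost]
Suppose that the instance has exactly $K$ clusters. A vector of radii $\rho$ is \emph{admissible} if $\rho_a=0$ when $G_a=0$, and $0<\rho_a\le\min\{s_a,\bar m_a\}$ when $G_a>0$. An arm $i\notin\cC_a$ is a \emph{suspect} for $a$ if $\vt_a\in U_i$ or $\dist(\vt_a,U_i)<\rho_a$. Let
\begin{equation}\label{eq:F}
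F(\rho):=\sum_{a:G_a>0}\frac{G_a}{\rho_a^2}
+\sum_{i}\ \max_{a:\ i\text{ is a suspect for }a}\ \frac{\Delta_i}{\|\te_i-\vt_a\|^2},
\end{equation}
and let $\Vj$ be the infimum of $F(\rho)$ over admissible $\rho$. If there are fewer than $K$ clusters, let $\Vj:=\infty$. The covering cost is
\[
V:=\min\{\Vs,\Vj\}.
\]
\end{definition}

The first sum in \eqref{eq:F} pays for locating each $\vt_a$ within distance $\rho_a$. The second pays for showing that the suspects do not belong to the clusters in which they might be optimal. Thus every pair $(i,a)$ is handled either on the side of the cluster or on the side of the arm, as in a bipartite vertex cover. Note that $\Vj\ge\max\{\Vk,S\}$.

\subsection{Assumptions}
\begin{assumption}\label{as:1}
There are $L_f,\alpha>0$ such that, for every arm $i$, all $x,x'\in\Theta$, and all $r$ in the common support of the densities of arm $i$,
\[
|\log f_i(r,x)-\log f_i(r,x')|\le L_f\|x-x'\|,\qquad
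KL_i(x\|x')\ge\alpha\|x-x'\|^2 .
\]
Here $KL_i(x\|x')$ is the KL divergence of $f_i(\cdot,x)$ from $f_i(\cdot,x')$.
\end{assumption}

\begin{assumption}\label{as:2}
Every $\mu_i$ is $1$-Lipschitz and takes values in $[0,1]$.
\end{assumption}

Both assumptions are in force throughout. Hoeffding's lemma, applied to a log-likelihood ratio, gives $1\le\exp(-KL_i(x\|x')+L_f^2\|x-x'\|^2/2)$. Hence
\begin{equation}\label{eq:klup}
KL_i(x\|x')\le\beta\|x-x'\|^2,\qquad\beta:=L_f^2/2.
\end{equation}
Assumption~\ref{as:2} gives $m_i\ge\Delta_i$, so that $\bar m_a\ge G_a$ and $\Vk\le H$. The two quantities are comparable when $H<\infty$ and the suboptimal arms satisfy $m_i=O(\Delta_i)$.

\subsection{Comparing our Model with \citet{singh}}
The first half of Assumption~\ref{as:1} is Assumption 2.2 of \citet{singh}. The second half, together with \eqref{eq:klup}, implies their Assumption 1 for every pair of arms, as is natural when any two arms might share a cluster. It is stronger than their assumption in that it ties the divergences to Euclidean distance. We place no monotonicity condition on the means.

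The following examples use the Bernoulli arms from their simulations. Let $\Theta=[0.05,0.95]$, $K=2$, $\vt_1=0.6$ and $\vt_2=0.1$. Arms $1$ and $2$ have $\mu_i(x)=x$, and arms $3,\ldots,M$ have $\mu_i(x)=1-x$.

\emph{Example 1: A Costly Partition.} Let $\cC_2=\{2\}$. Then $\mus=0.6$ and $\Vk=2$. Every arm $i\ge3$ has mean $0.4$, but would have mean $0.9$ in cluster $2$. It is therefore a suspect for every choice of radii. We get $\Vj\ge0.8(M-2)$ and $\Vs\ge5(M-2)$, so $V$ is of order $M$.

\emph{Example 2: Moving One Arm.} Now let $\cC_2=\{2,M\}$, so that $\mus=0.9$. With $\rho=(0.3,0)$ there are no suspects, and $\Vj=\Vk=10/3$ for every $M$. The large cost of Example 1 disappears as soon as one suspect is moved. Section~\ref{sec:random} builds on this observation.

\section{Lower Bound on Regret}
The next result is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
For every uniformly good policy and every instance in $\cM_K$,
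\[
\liminf_{T\to\infty}\frac{\E R(T)}{\log T}\ge\frac{V}{5L_f^2}.
\]
\end{theorem}

If $K$ overstates the number of clusters even by one, then $V=\Vs$. In that case the dependence among the arms saves at most a constant factor.

\section{Upper Confidence Bounds with Hidden Clusters (UCB-H)}
We describe the policy for a horizon $T$. Put
\[
\kappa:=\frac{8(d+2)L_f^2}{\alpha^2},\qquad \epsilon:=(\log T)^{-1/8},\qquad\gamma:=\epsilon^{1/4}.
\]
When arm $j$ has been pulled $N_j$ times, let $\hat\te_j$ be a maximum likelihood estimate (MLE) over $\Theta$ computed from its own rewards. Its width and its confidence ball are
\[
w_j:=2\sqrt{\kappa\log T/N_j},\qquad B_j:=\{x\in\Theta:\|x-\hat\te_j\|\le w_j/2\}.
\]

\begin{algorithm}[h]
\caption{UCB-H with horizon $T$}\label{alg}
\begin{algorithmic}
\State \emph{Pilot.} Pull each arm $\lceil\sqrt{\log T}\,\rceil$ times. Let $\tilde\te_j$ be the resulting MLE, and $\tilde\mu_j:=\mu_j(\tilde\te_j)$.
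\State Split the arms into $K$ groups by single linkage on the points $\tilde\te_j$.
\State In each group choose a \emph{leader} with the largest $\tilde\mu_j$.
\State Let the \emph{favorite} $\hat\imath$ be a leader with the largest $\tilde\mu_j$. Set prices $p_j:=\tilde\mu_{\hat\imath}-\tilde\mu_j+3\epsilon$.
\For{each remaining round}
  \If{the balls of two leaders intersect}
    \State Set $\cO_j:=B_j$ for all $j$. Let the \emph{partner} $k$ be the wider of two such leaders.
  \Else
    \State Set $\cO_j:=B_j\cap\bigcup_{\text{leaders }l}B_l$ for all $j$.
  \EndIf
  \State Choose a \emph{candidate} $i$ and a point $x\in\cO_i$ that maximize $\mu_i(x)+\gamma\mathbf{1}\{i=\hat\imath\}$.
  \State If the leaders' balls are disjoint, let the partner $k$ be the leader with $x\in B_k$.
  \If{$i=\hat\imath$ or $w_k<\gamma$}
    \State Pull $i$.
  \Else
    \State Pull $i$ with probability $p_k/(p_i+p_k)$, and otherwise pull $k$.
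  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A candidate can be ruled out by sampling it directly, and often also by sampling its partner. The policy does not know which is cheaper, so it spends the same estimated regret on both in expectation. This is the rule by which \citet{pitt} chooses an endpoint of an uncovered edge. The bonus $\gamma$ deals with arms that would only tie with the best arm in another cluster. No partitions are enumerated.

The anytime policy UCB-H runs Algorithm~\ref{alg} afresh with the horizons $T_l=2^{2^l}$, $l=1,2,\ldots$, stopping each run after $T_l$ rounds.

\section{Concentration Results for MLE Estimates}
We need only the following standard estimate for a single arm.

\begin{lemma}\label{lem:conc}
Let $\hat\te_{i,n}$ be an MLE from the first $n$ rewards of arm $i$, and let $D$ be the diameter of $\Theta$. For every $r>0$,
\[
\Pb\bigl(\|\hat\te_{i,n}-\te_i\|\ge r\bigr)\le\Bigl(1+\frac{4L_fD}{\alpha r^2}\Bigr)^d\exp\Bigl(-\frac{\alpha^2nr^2}{8L_f^2}\Bigr).
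\]
\end{lemma}

\begin{proof}
Let $\Lambda(x)$ be the average of $\log\bigl(f_i(\cdot,x)/f_i(\cdot,\te_i)\bigr)$ over the $n$ rewards. If $u:=\|x-\te_i\|\ge r$, each summand lies in $[-L_fu,L_fu]$ and has mean at most $-\alpha u^2$. By Hoeffding's inequality,
\[
\Pb\bigl(\Lambda(x)\ge-\alpha r^2/2\bigr)\le\exp\bigl(-\alpha^2nr^2/(8L_f^2)\bigr).
\]
The set $\{x\in\Theta:\|x-\te_i\|\ge r\}$ contains a net of mesh $\alpha r^2/(2L_f)$ whose size is at most the prefactor in the lemma. The MLE has $\Lambda\ge0$. If it lies in this set, then its nearest net point has $\Lambda\ge-\alpha r^2/2$. A union bound completes the proof.
\end{proof}

Let $\cE$ be the event that $\|\tilde\te_j-\te_j\|\le\epsilon$ for all $j$. Call a round after the pilot \emph{clean} if $\te_j\in B_j$ for all $j$ at its start. Applying Lemma~\ref{lem:conc} with $r=\epsilon$, and then with $r^2=\kappa\log T/n$ for every $n\le T$, we obtain for large $T$
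\begin{equation}\label{eq:events}
\Pb(\cE^c)=o(\gamma^2),\qquad\Pb(\text{some round after the pilot is not clean})\le M/T.
\end{equation}

\section{Regret Analysis}
Fix an instance. A \emph{threshold system of cost $A$} assigns $\tau_j=\gamma$ to each optimal arm and $\tau_j\in(0,\infty]$ to each other arm, so that $\sum_{j:\Delta_j>0}\Delta_j/\tau_j^2\le A$. It may depend on the pilot. Arm $j$ is \emph{open} while $w_j\ge\tau_j$. The system is \emph{valid} if, on $\cE$, the candidate or the partner is open in every clean round whose candidate is not the favorite. The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:charge}
Let $A<\infty$ be fixed. If a valid system of cost $A$ exists for all large $T$, then Algorithm~\ref{alg} has $\E R(T)\le(8\kappa A+o(1))\log T$.
\end{lemma}

\begin{lemma}\label{lem:valid}
For all large $T$ there is a valid system of cost $\Vs$. For each admissible $\rho$ and all large $T$, there is a valid system of cost $4F(\rho)$.
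\end{lemma}

\begin{theorem}\label{th:upper}
UCB-H is uniformly good, and on every instance in $\cM_K$,
\[
\limsup_{T\to\infty}\frac{\E R(T)}{\log T}\le128\,\kappa V.
\]
\end{theorem}

\begin{proof}
By the two lemmas, run $l$ has expected regret at most $(32\kappa V+o(1))\log T_l$. If time $T$ falls in run $l\ge2$, then $\sum_{l'\le l}\log T_{l'}\le2\log T_l=4\log T_{l-1}\le4\log T$. This gives the bound. The policy is uniformly good because $V\le\sum_{i:\Delta_i>0}1/\Delta_i<\infty$.
\end{proof}

The ratio between the bounds of Theorems~\ref{th:lower} and~\ref{th:upper} depends only on $d$ and $L_f^2/\alpha$. When the partition is given, both theorems hold with $\Vk$ in place of $V$. The lower bound is then essentially Theorem 3.1 of \citet{singh}, and the upper bound is verified at the end of Appendix~\ref{app:upper}. The price of hiding the partition can therefore be read off by comparing $V$ with $\Vk$.

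\section{Random Partitions}\label{sec:random}
Fix the $M$ reward families and $K$ distinct parameters $\vt_1,\ldots,\vt_K$, and let $\sigma:=\min_as_a$. All of these may be chosen adversarially. Draw $\omega$ uniformly from the surjections $\{1,\ldots,M\}\to\{1,\ldots,K\}$, and set $\te_i:=\vt_{\omega(i)}$. Probabilities and expectations in this section refer to $\omega$.

\begin{theorem}\label{th:add}
For every $M\ge K$,
\[
\E\bigl[(V-\Vk)^+\bigr]\le\frac{2K}{\sigma^2}+\frac{2K^2}{\sigma}.
\]
\end{theorem}

Any $K$ points of $[0,1]^d$ have $\sigma=O(K^{-1/d})$. When the separation is of this order, we can determine the dependence on $K$ sharply.

\begin{theorem}\label{th:price}
Let $\Theta=[0,1]^d$, and let
\[
e(d):=\max\Bigl\{\frac2d,\ \frac{2d}{3d+2}\Bigr\}.
\]
\begin{enumerate}
\item If $\sigma\ge\eta K^{-1/d}$, then $\E[V/H]\le CK^{e(d)}$, where $C$ depends only on $d$ and $\eta$.
\item For all large $K$ there are arms with $L_f=6$ and $\alpha=1/(2d)$, and parameters with $\sigma\ge0.1K^{-1/d}$, such that with probability at least $1/6$,
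\[
V\ge cK^{e(d)}H\ge cK^{e(d)}\,\Vk .
\]
Here $c>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:add}--\ref{app:pricelow}. The exponent $2/d$ comes from the cost $S$ of telling neighboring clusters apart. The other exponent comes from arms that would be nearly optimal in a cluster to which they do not belong. Taking radii of order $\lambda G_a$ multiplies the cost of the clusters by $\lambda^{-2}$. For $d\ge2$ we show that the remaining suspects then cost at most order $(K\lambda)^{d/(d+1)}$ relative to $H$, and we balance the two terms.

\section{Conclusions}
Hiding the partition can erase the whole benefit of dependent arms. For a random partition its price does not grow with the number of arms, and is of order $K^{e(d)}$ in the worst case over well separated models. Our results concern the coefficient of $\log T$, up to constant factors. The $o(\log T)$ remainder depends on $M$ and on the gaps, and its optimal size remains open.

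\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{th:lower} (Lower Bound)}\label{app:lower}
Let $c_\pi$ be the lower limit in the theorem, which we may assume to be finite. Pass to a sequence of horizons that attains it and along which $\beta\,\E N_i(T)/\log T\to y_i<\infty$ for every suboptimal arm $i$. Then $\sum_{i:\Delta_i>0}\Delta_iy_i=\beta c_\pi$.

Suppose that $\te'\in\cM_K$ agrees with $\te$ on all the optimal arms of $\te$, and gives some arm a mean above $\mus$. We claim that
\begin{equation}\label{eq:com}
\sum_{i:\Delta_i>0}y_i\|\te_i-\te_i'\|^2\ge1.
\end{equation}
Let $A_T$ be the event that the optimal arms of $\te$ receive fewer than $T/2$ pulls in total. These arms are all suboptimal under $\te'$, so uniform goodness gives $\Pb_\te(A_T)+\Pb_{\te'}(A_T^c)\le T^{-1+o(1)}$. The Bretagnolle--Huber inequality and the divergence decomposition \citep[Theorem 14.2 and Lemma 15.1]{book} give
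\[
\Pb_\te(A_T)+\Pb_{\te'}(A_T^c)\ge\tfrac12\exp\Bigl(-\sum_i\E_\te N_i(T)\,KL_i(\te_i\|\te_i')\Bigr).
\]
Now \eqref{eq:com} follows from \eqref{eq:klup}. For a cluster with $G_a>0$, put $Y_a:=\sum_{i\in\cC_a}y_i$.

\emph{Case 1: there are fewer than $K$ clusters, or some cluster has $G_a>0$ and $Y_as_a^2\le1/2$.} In the first situation leave $\te$ as it is. In the second, move all of $\cC_a$ to the nearest other cluster parameter. Either way at most $K-1$ values remain, and the change contributes at most $1/2$ to the sum in \eqref{eq:com}. We may now give any one suboptimal arm $i$ any parameter $x\in U_i$ and remain in $\cM_K$. Therefore $y_i\|\te_i-x\|^2\ge1/2$. It follows that $y_i\ge1/(2m_i^2)$, and hence $\Vs\le2\beta c_\pi$.

\emph{Case 2: there are $K$ clusters, and $Y_as_a^2>1/2$ whenever $G_a>0$.} Put $\rho_a:=(2Y_a)^{-1/2}$ for these clusters, and $\rho_a:=0$ for the others. If $G_a>0$, then $\rho_a<s_a$. Moreover, moving all of $\cC_a$ to a point of $U_i$ with $i\in\cC_a$ shows, by \eqref{eq:com}, that $\rho_a\le\bar m_a$. So $\rho$ is admissible.

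Let a suboptimal arm $i$ be a suspect for $a$. Choose $x\in U_i$ with $x=\vt_a$ or $\|x-\vt_a\|<\rho_a$, and move all of $\cC_a\cup\{i\}$ to $x$. The resulting instance lies in $\cM_K$. No optimal arm has moved, since $x=\vt_a$ when $G_a=0$. The arms of $\cC_a$ contribute at most $1/2$ to \eqref{eq:com}. Also $\|\te_i-x\|\le2\|\te_i-\vt_a\|$, because $\rho_a\le s_a\le\|\te_i-\vt_a\|$. Hence $8y_i\|\te_i-\vt_a\|^2\ge1$, and
\[
F(\rho)\le2\sum_{a:G_a>0}G_aY_a+8\sum_{i:\Delta_i>0}\Delta_iy_i\le10\beta c_\pi.
\]
In both cases $V\le10\beta c_\pi=5L_f^2c_\pi$. \qed

\section{Proofs of Lemmas~\ref{lem:charge} and~\ref{lem:valid}}\label{app:upper}
In a clean round, every point of $B_j$ is within $w_j$ of $\te_j$. We also have $\te_j\in\cO_j$ for all $j$. Indeed, if the $K$ leaders have disjoint balls, then their parameters are distinct, and so these are all the values taken by the instance. This does not require the pilot to be correct.

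On $\cE$ we have $\Delta_j\le p_j\le\Delta_j+5\epsilon$. Take $T$ so large that $4\epsilon$ is smaller than every nonzero difference between two true means, and every nonzero distance between two true parameters. Then, on $\cE$, the favorite is optimal. If there are $K$ clusters, then also the groups are the clusters, and each leader is a best arm of its cluster. Consequently, on $\cE$, every clean round with candidate $i\ne\hat\imath$ satisfies
\begin{equation}\label{eq:opt}
\mu_i(x)\ge\mus+\gamma,\qquad\text{and hence}\qquad x\in U_i,\quad w_i\ge\|x-\te_i\|\ge\max\{m_i,\gamma\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
The pilot costs $O(M\sqrt{\log T})$. By \eqref{eq:events}, the later rounds that are not clean cost at most $M$ in expectation.

Consider the clean rounds on $\cE^c$. A suboptimal arm $j$ that is pulled as a partner has $w_j\ge\gamma$. If it is pulled as a candidate, then $\mu_j(x)+\gamma\ge\mus$, so $w_j\ge\Delta_j-\gamma\ge\gamma$ for large $T$. These rounds therefore cost at most $4M\kappa\gamma^{-2}\log T$. By \eqref{eq:events}, their expected cost is $o(\log T)$.

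Now consider the clean rounds on $\cE$. Those with $i=\hat\imath$ cost nothing, so let $i\ne\hat\imath$. Whether a round is of this kind is determined by the past. Since $A$ is fixed, $\tau_j\ge\gamma$ for all $j$ when $T$ is large. If $w_k<\gamma$, the partner is not open, so the arm that is pulled is open. Otherwise the candidate and the partner each contribute $p_ip_k/(p_i+p_k)$ to the conditional expected price of the pull, and at least one of them is open. In either case the pulled arm $u$ satisfies
\[
\E[p_u\mid\text{past}]\le2\,\E[p_u\mathbf{1}\{u\text{ is open}\}\mid\text{past}].
\]
After the pilot, arm $j$ is pulled at most $4\kappa\tau_j^{-2}\log T$ times while it is open. Summing over rounds, the expected regret of these rounds is at most
\[
8\kappa\log T\cdot\E\Bigl[\mathbf{1}_{\cE}\sum_j\frac{\Delta_j+5\epsilon}{\tau_j^2}\Bigr]\le8\kappa\bigl(A+5M\epsilon\gamma^{-2}\bigr)\log T.
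\]
Finally, $\epsilon\gamma^{-2}=\epsilon^{1/2}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
For the first system, let $\tau_j:=m_j$ for the suboptimal arms. By \eqref{eq:opt}, the candidate is always open.

For the second, let $\tau_j$ for a suboptimal arm $j$ be half the smallest of the following numbers: the distances $\|\te_j-\vt_a\|$ to the clusters for which $j$ is a suspect, and $\rho_a$ if $j$ is the leader of cluster $a$. Put $\tau_j:=\infty$ if there are none. On $\cE$ this system has cost at most $4F(\rho)$. For large $T$, the leader $k$ of any cluster $a$ has $\tau_k\le s_a/2$.

Take a clean round on $\cE$ with $i\ne\hat\imath$, and let $a$ be the cluster of the partner $k$. Suppose first that $B_k$ meets the ball of another leader that is no wider. Then $s_a\le2w_k$, so $k$ is open.

Suppose next that the leaders' balls are disjoint and that $k$ is not open. Then $\|x-\vt_a\|<\tau_k$. If $i$ is optimal, it is open by \eqref{eq:opt}, so let $i$ be suboptimal. If $G_a=0$, then $\|x-\vt_a\|<\gamma$, and \eqref{eq:opt} gives $\vt_a\in U_i$. If $G_a>0$, then $\dist(\vt_a,U_i)<\rho_a\le\bar m_a$. In both cases $i\notin\cC_a$, and $i$ is a suspect for $a$. Since $\|x-\vt_a\|\le s_a/2\le\|\te_i-\vt_a\|/2$, we obtain
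\[
w_i\ge\|x-\te_i\|\ge\|\te_i-\vt_a\|/2\ge\tau_i.
\]
Thus $i$ is open.
\end{proof}

\emph{The case of a given partition.} Use the clusters as the groups, and omit the intersection test. Let $\cO_j$ be the intersection of $B_j$ with the ball of the leader of its own cluster, and let that leader be the partner of $j$. In the rounds to which \eqref{eq:opt} applies, $x\in B_k$ gives $w_k\ge\max\{\bar m_a,\gamma\}$. Assign the threshold $\bar m_a$ to the leader of each cluster with $G_a>0$, and $\infty$ to the other suboptimal arms. This is a valid system of cost $\Vk$, and the proofs of Lemma~\ref{lem:charge} and Theorem~\ref{th:upper} apply unchanged.

\section{Proof of Theorem~\ref{th:add} (Independence of $M$)}\label{app:add}
We count suspects by moving them into the cluster in question, and bounding the number of ways to undo the move. This is the switching method \citep{mckay}, and its simplest use below parallels the sampling lemma of \citet{gartner}.

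In each cluster single out the best arm of smallest index, and call all other arms \emph{movable}. Reassigning movable arms produces another surjection, and does not lower the best mean of any cluster.

Let $\rho$ be admissible, and let $i$ be a suspect for $a$. Then
\begin{equation}\label{eq:susp}
\mu_i(\vt_a)>\mus-\rho_a,
\end{equation}
and so $\Delta_i\le\rho_a+\|\te_i-\vt_a\|\le2\|\te_i-\vt_a\|$. The arms that are not movable contribute at most $S$ to the second sum in \eqref{eq:F}. Therefore
\begin{equation}\label{eq:Z}
V\le\sum_{a:G_a>0}\frac{G_a}{\rho_a^2}+S+2Z,\qquad
Z:=\sum_{i\text{ movable}}\ \max_{a:\ i\text{ is a suspect for }a}\ \frac1{\|\te_i-\vt_a\|}.
\end{equation}

Call a pair $(i,a)$ \emph{overturning} if $i$ is movable and $\mu_i(\vt_a)>\mus$. Let
\[
P(r):=\max_a\#\{b\ne a:\|\vt_a-\vt_b\|\le r\}\le K-1.
\]

\begin{lemma}\label{lem:over}
The expected number of overturning pairs with $\|\te_i-\vt_a\|\le r$ is at most $P(r)$.
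\end{lemma}

\begin{proof}
Given $\omega$ and such a pair, obtain $\omega'$ by moving $i$ to cluster $a$. Under $\omega'$, arm $i$ is the unique optimal arm. Thus $\omega'$ determines $i$ and $a$, and leaves at most $P(r)$ possibilities for $\omega(i)$. The number of triples $(\omega,i,a)$ is therefore at most $P(r)$ times the number of surjections.
\end{proof}

To prove the theorem, take $\rho_a:=\min\{s_a,\bar m_a\}$ when $G_a>0$. The first sum in \eqref{eq:Z} is then at most $\Vk+S$, and $S\le K/\sigma^2$.

Let a movable arm $i$ be a suspect for $a$, with $(i,a)$ not overturning. Then $\dist(\vt_a,U_i)<\bar m_a$. Moving $i$ to $a$ changes neither $\mus$ nor any of the sets $U_j$. After the move, $i$ is the unique minimizer of $\dist(\vt_a,U_j)$ among the arms $j$ of cluster $a$. The move can thus be undone from the knowledge of $a$ and $\omega(i)$, so the expected number of such pairs is at most $K(K-1)$.

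Adding the overturning pairs by Lemma~\ref{lem:over}, we get $\E Z\le K^2/\sigma$. The theorem now follows from \eqref{eq:Z}. \qed

\section{Proof of Theorem~\ref{th:price}, Part 1 (Upper Bound)}\label{app:priceup}
Constants $C$ depend only on $d$ and $\eta$. Since the gaps are at most $1$, we have $H\ge K-1\ge K/2$. For $d=1$, Theorem~\ref{th:add} and $\Vk\le H$ give
\[
\E[V/H]\le1+4\sigma^{-2}+4K/\sigma\le CK^2.
\]

Now let $d\ge2$. Put
\[
\lambda:=\tfrac12K^{-d/(3d+2)},\qquad\rho_a:=\min\{s_a,\lambda G_a\}.
\]
These radii are admissible because $G_a\le\bar m_a$. By \eqref{eq:Z} and $S\le K\sigma^{-2}$,
\begin{equation}\label{eq:ratio}
\E[V/H]\le\lambda^{-2}+CK^{2/d}+2\,\E[Z/H].
\end{equation}
A volume argument gives $P(r)\le CKr^d$ for all $r>0$.

Call a movable arm $i$ a \emph{challenger} of cluster $a$ if
\[
\mus-G_a<\mu_i(\vt_a)\le\mus.
\]
A challenger does not belong to $\cC_a$. By \eqref{eq:susp}, a movable suspect for $a$ is either a challenger of $a$ or forms an overturning pair with $a$.

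Let $\nu_a$ be the number of challengers of $a$. We say that $a$ has \emph{class} $1$ if $\nu_a\le2K$, and class $q\in\{2,4,8,\ldots\}$ if $qK<\nu_a\le2qK$. We bound the suspects for the clusters of each class in two ways. The first bound will be used for clusters with small gaps, and the second for those with large gaps.

\begin{lemma}\label{lem:switch}
For $r,\delta>0$, let $X$ be the number of pairs $(i,a)$ such that $a$ has class $q$, $i$ is a challenger of $a$, $\mu_i(\vt_a)>\mus-\delta$, and $\|\te_i-\vt_a\|\le r$. Then
\[
\E[X/H]\le\frac{2P(r)}{q}\Bigl(\delta+\frac4K\Bigr).
\]
\end{lemma}

\begin{proof}
First let $q\ge2$. Each pair counted by $X$ can be extended in at least $qK$ ways to a triple $(i,j,a)$, where $j\ne i$ is another challenger of $a$. Obtain $\omega'$ by moving both $i$ and $j$ to $a$. This changes neither $\mus$ nor the gap of any cluster other than $a$. The gap of $a$ becomes smaller than $\delta$.

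Let $J(\omega')$ be the number of clusters whose gap under $\omega'$ is smaller than $\delta$. Under $\omega$, at least $J(\omega')-2$ clusters other than $a^\star$ have such a gap. Hence $H(\omega)\ge\max\{K/2,\,(J(\omega')-2)/\delta\}$, which gives
\begin{equation}\label{eq:HJ}
\frac1{H(\omega)}\le\frac{\delta+4/K}{J(\omega')}.
\end{equation}

Now fix $\omega'$, and count the quadruples $(\omega,i,j,a)$ that lead to it. There are at most $J(\omega')$ choices for $a$. Under $\omega'$, arms $i$ and $j$ are strictly better than all other arms of cluster $a$, so there are at most two choices for $(i,j)$. There are at most $P(r)$ choices for $\omega(i)$, and at most $K$ for $\omega(j)$. Summing \eqref{eq:HJ} over all quadruples, we get
\[
qK\sum_\omega\frac{X(\omega)}{H(\omega)}\le\sum_{\omega'}2KP(r)\Bigl(\delta+\frac4K\Bigr),
\]
where both sums run over all surjections. This is the claim.

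For $q=1$, move only $i$. Then \eqref{eq:HJ} still holds, and $i$ becomes the unique best arm of cluster $a$. Each $\omega'$ therefore arises from at most $J(\omega')P(r)$ triples $(\omega,i,a)$, and the claim follows in the same way.
\end{proof}

\begin{lemma}\label{lem:geom}
For $g>0$, let $X'$ be the number of movable arms that are suspects for some cluster of class $q$ with gap larger than $g$. Then $\E[X'/H]\le Cqg^{-d}$.
\end{lemma}

\begin{proof}
If $g\ge1$, then $X'=0$. Otherwise cover $[0,1]^d$ by at most $Cg^{-d}$ cells of diameter at most $g/2$. In each cell that contains the parameter of such a cluster, choose one such cluster $a_0$ with the largest gap. If a movable arm $i$ is a suspect for such a cluster $a$ in the same cell, then \eqref{eq:susp} and $\lambda\le1/2$ give
\[
\mu_i(\vt_{a_0})>\mus-G_a/2-g/2\ge\mus-G_{a_0}.
\]
So either $i$ is one of the at most $2qK$ challengers of $a_0$, or $(i,a_0)$ is overturning. By Lemma~\ref{lem:over}, $\E X'\le CqKg^{-d}+K$. It remains to use $H\ge K/2$ and $qg^{-d}\ge1$.
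\end{proof}

Let $Q(r)$ be the number of movable arms $i$ that are suspects for some $a$ with $\|\te_i-\vt_a\|\le r$. By Lemma~\ref{lem:over}, overturning pairs contribute at most $Cr^d$ to $\E[Q(r)/H]$.

For the other pairs, fix a class $q$ and a number $g>0$. If $G_a\le g$, then by \eqref{eq:susp} the pair is counted in Lemma~\ref{lem:switch} with $\delta=\lambda g$. If $G_a>g$, then the arm is counted in Lemma~\ref{lem:geom}. So class $q$ contributes at most
\[
C\Bigl(\frac{r^d}{q}+\frac{K\lambda r^dg}{q}+qg^{-d}\Bigr).
\]
Choose $g:=\bigl(q^2/(K\lambda r^d)\bigr)^{1/(d+1)}$. Each of the last two terms then equals
\[
(K\lambda r^d)^{d/(d+1)}\,q^{-(d-1)/(d+1)}.
\]
Since $d\ge2$, the sum over $q=1,2,4,\ldots$ converges, and
\[
\E[Q(r)/H]\le C\bigl(r^d+(K\lambda r^d)^{d/(d+1)}\bigr).
\]

Finally, $Z\le\sum_r2Q(r)/r$, where $r$ runs over $2^{-l}\sqrt d$ for $l=0,1,2,\ldots$. Both $d$ and $d^2/(d+1)$ exceed $1$, so
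\[
\E[Z/H]\le C\bigl(1+(K\lambda)^{d/(d+1)}\bigr)\le CK^{2d/(3d+2)}.
\]
Since $\lambda^{-2}=4K^{2d/(3d+2)}$, substituting into \eqref{eq:ratio} completes the proof. \qed

\section{Proof of Theorem~\ref{th:price}, Part 2 (Tightness)}\label{app:pricelow}
Constants depend only on $d$, and $K$ is large. The only property of the distribution of $\omega$ that we use is that each $\omega(i)$ is uniform, which holds by symmetry. We also use twice that a variable with values in $[0,n]$ and mean at least $n/2$ is at least $n/4$ with probability at least $1/3$.

\emph{The arms.} Every $1$-Lipschitz function $\mu:\Theta\to[1/4,3/4]$ is the mean function of an arm that satisfies our assumptions. At parameter $x$, draw $I$ uniformly from $\{1,\ldots,d\}$, and then $W'\sim\mathrm{Bernoulli}(1/4+x_I/2)$. Independently, draw $W\sim\mathrm{Bernoulli}(\mu(x))$ and a uniform sign $\zeta$. The reward
\[
W+\zeta\,\frac{2I+W'}{8d}
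\]
has mean $\mu(x)$, and it determines $(W,\zeta,I,W')$. Its log-likelihood is $6$-Lipschitz in $x$. Pinsker's inequality, applied to $W'$ given $I$, yields $\alpha=1/(2d)$.

Given $\delta\le0.1$, we say that an arm is \emph{aimed at} $z$ if its mean function is
\[
\mu(x)=\tfrac12+\max\{-0.1,\ -\|x\|,\ \delta-\|x-z\|\}.
\]
Put $\vt_1:=0$. Every other cluster is either \emph{passive}, with parameter in $[0.9,1]^d$, or \emph{active}, with parameter in $[0.4,0.5]^d$. A cube of side $0.1$ holds $n$ grid points at mutual distance at least $0.1n^{-1/d}$, and we place the parameters of each kind in this way. Then $\sigma\ge0.1K^{-1/d}$.

In both constructions below, $\mus=1/2$ is attained exactly by the arms of cluster $1$, and every arm in a passive cluster has gap $0.1$. An arm aimed at $z$ has $U_i=\{x:\|x-z\|<\delta\}$, and in particular $m_i\le\sqrt d$.

\emph{The exponent $2/d$.} Take $K-1$ passive clusters, $\delta=0.1$, and $M=K^3$ arms, all aimed at the center of $\Theta$. Then $H=10(K-1)$.

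The open balls of radius $s_a/2$ around the $\vt_a$ are disjoint, so $\sum_as_a^d\le C$. At least half of the passive clusters therefore have $s_a\le CK^{-1/d}$, and $\Vj\ge S\ge cK^{1+2/d}$. With probability at least $1/3$, at least $M/4$ arms lie in passive clusters, and then $\Vs\ge cK^3$. On this event $V\ge cK^{2/d}H$. This settles $d\le3$.

\emph{The exponent $2d/(3d+2)$.} Let $d\ge4$, and put
\[
h:=K^{-2/(3d+2)},\qquad n:=\lceil Kh\rceil,\qquad\ell:=\lceil h^{-d-1}\rceil,\qquad\delta:=h^{1+d/2}.
\]
Take $n$ active clusters and $K-n-1$ passive ones. For each active $a$, create $\ell$ arms aimed at $z_a:=\vt_a+(2\delta,0,\ldots,0)$. Then
\begin{equation}\label{eq:scales}
M=n\ell\asymp Kh^{-d},\qquad\ell/K\asymp h^{d/2},\qquad h/\delta^2\asymp\ell.
\end{equation}
The active parameters are at least $ch^{3/2}$ apart, which exceeds $6\delta$ for large $K$.

Fix an active cluster $a$. If placed in $a$, an arm aimed at $z_a$ has gap $\delta$, and an arm aimed at $z_b$ with $b\ne a$ has gap at least $\min\{0.1,\|\vt_a-\vt_b\|/2\}$. At most $Cnr^d$ other active parameters lie within distance $r$ of $\vt_a$. A union bound over the arms and \eqref{eq:scales} give, for $0<u\le h$,
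\begin{equation}\label{eq:tail}
\Pb(G_a\le u)\le\frac{\ell}{K}\bigl(\mathbf{1}\{u\ge\delta\}+Cnu^d\bigr)\le Ch^{d/2}\mathbf{1}\{u\ge\delta\}+C(u/h)^d.
\end{equation}
Consequently
\[
\E[1/G_a]=\int_0^\infty\Pb(G_a\le u)\,\frac{du}{u^2}\le\frac1h+\frac{Ch^{d/2}}{\delta}+\frac Ch\le\frac{C'}{h}.
\]
Summing over the clusters gives $\E H\le CK$. By Markov's inequality, $H\le6CK$ with probability at least $5/6$.

Call an active cluster $a$ \emph{costly} if $G_a>c_0h$ and at least $\ell/2$ of the arms aimed at $z_a$ lie in passive clusters. By \eqref{eq:tail}, we can choose $c_0>0$ so that the first condition fails with probability at most $1/4$. Each arm lies outside the passive clusters with probability $(n+1)/K\to0$, so the second condition fails with probability $o(1)$. Hence the expected number of costly clusters is at least $n/2$, and with probability at least $1/3$ there are at least $n/4$ of them.

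On this event at least $n\ell/8$ arms lie in passive clusters, so $\Vs\ge cn\ell$. Next take any admissible $\rho$ and a costly cluster $a$. If $\rho_a\le\delta$, then $G_a/\rho_a^2\ge c_0h/\delta^2\ge c\ell$. If $\rho_a>\delta$, then each arm that is aimed at $z_a$ and lies in a passive cluster is a suspect for $a$, since $\dist(\vt_a,U_i)=\delta$. There are at least $\ell/2$ such arms, and each contributes at least $0.1/d$ to the second sum in \eqref{eq:F}. Different active clusters have different arms aimed at them, so these contributions add up. We conclude that $\Vj\ge cn\ell$.

With probability at least $1/3-1/6=1/6$, we thus have both $V\ge cKh^{-d}$ and $H\le6CK$. On this event
\[
V\ge c'h^{-d}H=c'K^{2d/(3d+2)}H,
\]
which completes the proof. \qed

\end{document}
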